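# Undecidability of Positive Regret Thresholds in Repeated Matrix Games with Variable Stage Duration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite repeated matrix games in which the length of a stage depends on both players' actions and performance is measured by reward per unit time. Mannor and Shimkin showed that regret with respect to the best fixed action cannot always be eliminated in this model, and asked how far their performance guarantees can be improved. We show that, for every rational $\epsilon>0$, no algorithm decides whether a game with rational entries admits a strategy with long-run regret at most $\epsilon$. This holds already for matrices of one fixed size. Consequently, no algorithmically produced semialgebraic envelope gives the optimal worst-case regret in all games, and there is no computable bound on the number of periods needed in a multi-period impossibility test. Zero regret behaves differently. If distinct actions have distinct reward-rate functions, then two periods suffice, the existence of a no-regret strategy is decidable, and calibrated play with suitable tie-breaking has no regret whenever any strategy does.

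JEL Classification: C73; C44; C63.

Keywords: minimax regret, variable duration games, best-response envelope, calibrated play, undecidability.

## 1 Introduction

Suppose that a player faces an unpredictable opponent in a repeated matrix game, and compares his payoff with that of the best fixed action in hindsight. When all stages take the same time, he can make the shortfall vanish in the long run (Hannan, 1957). Mannor and Shimkin (2008) let the duration of a stage depend on the actions, and replaced the average per stage by the average per unit time. They found that some regret may then be unavoidable.

Their paper bounds what is possible from both sides. On the negative side, it gives a test in which the opponent plays finitely many stationary periods. On the positive side, it gives two attainable functions of the opponent's empirical distribution, the convex best-response envelope and the calibration envelope. It closes by asking whether the latter can be improved, and whether there is an optimal envelope in some sense.

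Later work on such problems has developed simpler algorithms (Bernstein and Shimkin, 2015), better guarantees against restricted opponents (Bernstein et al., 2014; Marinov et al., 2026), and attainable targets in unknown games (Mannor et al., 2014). We consider the basic quantitative form of the question: given a game and a number $\epsilon$, can the regret be held to $\epsilon$?

Our main result is that this question is undecidable for every rational $\epsilon>0$. The gap between the two sides therefore cannot be closed by any condition that can be checked by an algorithm. At $\epsilon=0$, in contrast, we close the gap for all games whose actions have distinct reward-rate functions.

Two earlier results are closest to ours. Mannor and Tsitsiklis (2009) proved that checking approachability of a polyhedron is NP-hard. Hunter et al. (2017) proved that a regret threshold problem is undecidable for mean-payoff games on graphs, when the opponent chooses an input word. In the present model there is no state and no target set to design, all actions are observed, and the comparison is with fixed actions. The main difficulty is that every row of the matrix has two roles. A row that is added to constrain the player can also be played by him, and a row that is added to help him also raises his benchmark.

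In our construction the opponent alternates between favorable and unfavorable columns, in periods whose lengths roughly double. Small changes in these lengths encode the run of a counter machine. If the encoding is incorrect, the player gains enough slack to protect himself from then on. If it is correct and the machine halts, he incurs a small deficit, which the opponent can amplify. Charging a cost for incorrect simulation is a familiar device from weighted timed games (Brihaye et al., 2005). We also borrow an idea of Boldrin and Montrucchio (1986): under heavy discounting, one can prescribe the optimal dynamics by deriving the costs from a potential.

Section 2 sets up the model. Section 3 treats zero regret and states the main theorem. Section 4 expresses halting in terms of quadratic costs, Section 5 builds the game, and Section 6 bounds its regret from both sides. Section 7 discusses the scope of the results.

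## 2 Model Formulation

Players P1 and P2 have finite action sets $I$ and $J$, and mixed action sets $X$ and $Y$. A game $\Gamma$ consists of rewards $r(i,j)\in\mathbb R$ and durations $\tau(i,j)>0$. Actions $i_n,j_n$ are chosen simultaneously, with the past observed. P1's reward-rate after $n$ stages is
$$\rho_n=\frac{\sum_{m\le n}r(i_m,j_m)}{\sum_{m\le n}\tau(i_m,j_m)}.$$

We extend $r$ and $\tau$ bilinearly to $X\times\mathbb R^J$. For $z\in\mathbb R_+^J$, let $|z|$ be the sum of its coordinates. The Euclidean norm is written $\|\cdot\|$, and $e_j$ is the $j$-th unit vector. For $z\neq0$ put
$$\rho(i,z)=\frac{r(i,z)}{\tau(i,z)},\qquad \rho^*(z)=\max_{i\in I}\rho(i,z).$$
Let $\hat y_n$ be the empirical distribution of P2's actions.

**Definition 2.1** A function $f:Y\to\mathbb R$ is *attainable* if some strategy of P1 ensures $\liminf_n(\rho_n-f(\hat y_n))\ge0$ almost surely against every strategy of P2. An *$\epsilon$-regret strategy* is one that attains $\rho^*-\epsilon$. The *minimax regret* $\mathrm{Reg}(\Gamma)$ is the infimum of the $\epsilon\ge0$ for which such a strategy exists.

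**Definition 2.2** An *$M$-period test at level $\epsilon$* is a sequence $y_1,\dots,y_M\in\mathbb R_+^J\setminus\{0\}$ for which the system
$$\frac{\sum_{m\le l}r(x_m,y_m)}{\sum_{m\le l}\tau(x_m,y_m)}\ \ge\ \rho^*(y_1+\dots+y_l)-\epsilon,\qquad l=1,\dots,M,\tag{2.1}$$
has no solution $x_1,\dots,x_M\in X$.

For $\epsilon=0$ the next lemma is due to Mannor and Shimkin (2008, Proposition 3.4), and their argument carries over.

**Lemma 2.1** *If there is a test at level $\epsilon$, then $\mathrm{Reg}(\Gamma)>\epsilon$.*

**Proof:** By compactness, there is $\delta>0$ such that every $(x_1,\dots,x_M)$ violates one of the inequalities by at least $\delta$. Let P2 play rounds $k=1,2,\dots$ of $M$ periods each. In period $m$ of round $k$ he draws $\lfloor k!\,|y_m|\rfloor$ independent actions from $y_m/|y_m|$. Let $x_m$ be the empirical distribution of P1's actions in that period.

Earlier rounds contain $o(k!)$ stages. By the strong law for martingale differences, $\rho_n$ and $\rho^*(\hat y_n)-\epsilon$ at the end of period $l$ differ by $o(1)$ from the two sides of (2.1). Thus, almost surely, the regret reaches $\epsilon+\delta-o(1)$ in round $k$. □

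## 3 Zero Regret and Positive Regret

We shall use Tarski's theorem that first-order sentences over the ordered field of real numbers, with rational coefficients, are decidable (Tarski, 1951). For a rational game and given $M$ and rational $\epsilon$, the existence of an $M$-period test is such a sentence.

In *calibrated play*, P1 makes calibrated forecasts $q_n\in Y$ and plays a fixed selection $i^o(q_n)$ from the maximizers of $\rho(\cdot,q_n)$. Let $\hat q_n$ be the average forecast. Mannor and Shimkin (2008, proof of Theorem 6.2) show that almost surely
$$\hat q_n-\hat y_n\to0,\qquad \rho_n-\frac{\sum_{m\le n}r(i^o(q_m),q_m)}{\sum_{m\le n}\tau(i^o(q_m),q_m)}\to0.\tag{3.1}$$

**Proposition 3.1** *Suppose that the functions $\rho(i,\cdot)$, $i\in I$, are pairwise distinct. Then the following are equivalent:*

*(a) P1 has a $0$-regret strategy.*

*(b) There is no two-period test at level $0$.*

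*(c) Calibrated play, with a suitable selection $i^o$, is a $0$-regret strategy.*

*In particular, (a) is decidable for such games with rational entries.*

**Proof:** Only the implication from (b) to (c) needs an argument. Let $O_i$ be the set of strictly positive $y\in Y$ at which $i$ is the unique best response. Distinct rational functions agree on a nowhere dense set, so the closures $\overline O_i$ cover $Y$.

Take $y\in O_i$ and $y'\in O_k$, and let $\lambda=\rho^*(y')$. Apply (b) to $y_1=\alpha y$ and $y_2=y'-\alpha y$, with $\alpha>0$ small. The first inequality of (2.1) forces $x_1=i$. By continuity, $k$ maximizes $(r-\lambda\tau)(\cdot,y_2)$. Since $(r-\lambda\tau)(k,y')=0$, the second inequality gives
$$(r-\lambda\tau)(i,y)\ge(r-\lambda\tau)(k,y).$$
This extends to $y\in\overline O_i$ and $y'\in\overline O_k$.

Let $i^o(q)$ be the first $i$ with $q\in\overline O_i$. Take $y'=\hat q_n$ and sum the last inequality over $y=q_1,\dots,q_n$. The right-hand sides sum to zero. Hence the ratio in (3.1) is at least $\rho^*(\hat q_n)$, and (c) follows. □

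We now state the main result.

**Theorem 3.2** *There is a computable sequence of games with rational entries, all of the same size, with durations in $[1/3,4]$ and rewards in $[-12,4]$, such that each game satisfies one of the following:*

*(i) $\mathrm{Reg}(\Gamma)=1/4$, and P1 has a $1/4$-regret strategy.*

*(ii) There is a test at level $1/4$, so that $\mathrm{Reg}(\Gamma)>1/4$.*

*No algorithm decides which alternative holds for a given member of the sequence.*

Multiplying the rewards by $4\epsilon$ replaces $1/4$ by any rational $\epsilon>0$. The proof occupies Sections 4–6. We first record what the theorem implies for the known bounds.

**Corollary 3.3** *The following hold for rational games of the size in Theorem 3.2.*

*(i) There is no computable function $M(\Gamma)$ such that every game having a test at level $1/4$ has one with at most $M(\Gamma)$ periods.*

*(ii) Suppose that an algorithm assigns to every game an attainable function $f$, specified by a first-order formula with rational coefficients. Then in some game $\rho^*-1/4$ is attainable, although $f(y)<\rho^*(y)-1/4$ for some $y$.*

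**Proof:** Otherwise Tarski's theorem would separate the two alternatives of Theorem 3.2. In case (i) we would decide whether there is a test with at most $M(\Gamma)$ periods. In case (ii) we would decide whether $f\ge\rho^*-1/4$ on $Y$. □

By Carathéodory's theorem, the convex best-response envelope and the calibration envelope are both of the form considered in (ii).

## 4 Counter Machines and Quadratic Costs

### 4.1 A Walk Problem

An *instance* consists of a finite nonempty set $V\subset\mathbb Z^g$, a finite list of pairs $(\alpha,\beta)$ of affine functions, and an affine function $H$. All coefficients are integers. A point $c\in\mathbb Z^g$ is *legal* if $\alpha(c)\beta(c)=0$ for every pair. We require that $0$ be legal and that $H(0)=0$.

A point is *reachable* if it is the end of a walk that starts at $0$, has steps in $V$, and visits only legal points. The instance *halts* if $H\ne0$ at some reachable point.

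**Lemma 4.1** *Halting is undecidable on a computable sequence of instances in which $g$, $|V|$ and the number of pairs are fixed.*

**Proof:** There is a fixed machine with nonnegative counters, using increments and instructions of the form "branch if zero, otherwise decrement", whose halting on a given input is undecidable (Minsky, 1967).

Represent it by a finite directed graph that acts on integer counters. Edges add constants to the counters, and some nodes require a specified counter to be zero. After each decrement, insert the following check, which uses an auxiliary counter that is initially zero. Move any number of units from the counter to the auxiliary one, and require the former to be zero. Then move any number of units back, and require the auxiliary counter to be zero. The check can be passed exactly when the counter is nonnegative, and it restores the counter. Subdivide edges so that none is a self-loop.

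A configuration consists of the counters and the indicators $\chi_a$ of the nodes, and each edge gives a step vector. Use the pairs $(\chi_a,\chi_a-1)$, which force a step to start at its proper node. Add the pair $(\chi_a,c_l)$ whenever node $a$ requires counter $c_l$ to vanish. Let $H$ be the indicator of the halting node, which we take to differ from the initial node. Finally, translate the initial configuration to $0$. □

Fix an instance. We shall use three positive rational parameters $\kappa,\gamma,\eta$, chosen in this order, each sufficiently small given the instance and the preceding ones. Put $\omega=\gamma/2$.

Unless stated otherwise, $C$ and $O(\cdot)$ denote bounds that depend only on the instance. All these bounds come from the coefficients of finitely many explicit rational maps, and can be computed without knowing whether the instance halts. Suitable parameters are therefore computable too.

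### 4.2 Gates

A *register* is a vector $\mathbf c=(h,c)\in\mathbb R\times\mathbb R^g$. We regard affine functions of $c$ as linear functions of $\mathbf c$, by multiplying their constant terms by $h$. We identify $v\in\mathbb R^g$ with $(0,v)$.

A *gate* has a vector $v$, a quadratic form $q$, and one or two linear forms $\ell$, called its options. To pass the gate one chooses an option and a real number $\xi$. The register then becomes $\mathbf c+\xi v$, at the cost
$$Q(\xi,\mathbf c)=\xi^2-2\xi\,\ell(\mathbf c)+q(\mathbf c).$$
We use five kinds of gates.

| Gate | Options $\ell$ | $q$ | Vector |
|---|---|---|---|
| sign gate for $v\in V$ | $h,\ -h$ | $h^2$ | $v/2$ |
| plus gate for $v\in V$ | $h$ | $h^2$ | $v/2$ |
| clause gate for $(\alpha,\beta)$ | $\eta\alpha,\ \eta\beta$ | $\eta^2(\alpha^2+\beta^2)$ | $0$ |
| halting gate | $0$ | $-\eta^4H^2$ | $0$ |
| idle gate | $0$ | $0$ | as below |

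For each $v\in V$ in turn, list its sign gate, its plus gate, and all the clause gates. End the list with the halting gate. Then, after each listed gate, whose vector is $v'$ say, insert seven idle gates with vectors
$$0,\ -3v',\ 0,\ 3v',\ 0,\ -v',\ 0.\tag{4.1}$$
Number the resulting gates $k=1,\dots,p$, and read gate indices cyclically. Their data are denoted by $v_k$, $q_k$ and $Q_{k,\ell}$.

A *faithful run* starts at gate 1 with register $(1,0)$ and passes the gates in cyclic order. It always takes $\xi=\ell(\mathbf c)$, and it pays zero at every clause gate. In such a run, a sign gate and the following plus gate together add either $0$ or $v$, and the clause gates then verify legality. The only possibly nonzero cost is $-\eta^4H^2$, at the halting gate.

Define the potentials
$$P_k=\sum_{i\ge0}\omega^iq_{k+i},\qquad\text{so that}\quad P_k=q_k+\omega P_{k+1}.$$
These are rational quadratic forms, and $P_1(1,0)\ge1$. The coefficient of $h^2$ in $P_k$ is bounded, and all other coefficients are $O(\eta^2)$.

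The right-hand side of the next equation is a quadratic form that vanishes at $\xi=0$. The equation therefore defines a linear form $L_{k,\ell}$:
$$\xi\,L_{k,\ell}(\xi,\mathbf c)=Q_{k,\ell}(\xi,\mathbf c)-P_k(\mathbf c)+\omega P_{k+1}(\mathbf c+\xi v_k).\tag{4.2}$$
Since $v_k$ does not change $h$,
$$L_{k,\ell}(\xi,\mathbf c)=\xi-2\ell(\mathbf c)+O(\eta^2)(|\xi|+\|\mathbf c\|).\tag{4.3}$$

### 4.3 Unfaithful Runs

Let $\mathcal C_k$ be the union of the subspace $Z=\{h=H=0\}$ and the lines spanned by the registers with which faithful runs arrive at gate $k$. Put
$$\psi_k(\mathbf c)=\mathrm{dist}(\mathbf c,\mathcal C_k)^2.$$
This function is homogeneous of degree two, and its square root is 1-Lipschitz. The next lemma shows that when the instance does not halt, leaving the faithful runs costs more than the halting gate can repay.

**Lemma 4.2** *If the instance does not halt, then for all $k,\ell,\xi$ and $\mathbf c$,*
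$$Q_{k,\ell}(\xi,\mathbf c)+\eta^3\psi_k(\mathbf c)-\omega\eta^3\psi_{k+1}(\mathbf c+\xi v_k)\ \ge\ \tfrac12\big(\xi-\ell(\mathbf c)\big)^2.$$

**Proof:** Write $\zeta=\xi-\ell(\mathbf c)$, and let $\mathbf c^*=(h^*,c^*)$ range over $\mathcal C_k$.

At a sign, plus or idle gate, $Q=\zeta^2$ and $\mathbf c^*+\ell(\mathbf c^*)v_k\in\mathcal C_{k+1}$. Hence $\psi_{k+1}(\mathbf c+\xi v_k)\le C(\psi_k(\mathbf c)+\zeta^2)$, which suffices.

At a clause gate with option $\eta\alpha$, say, $Q=\zeta^2+\eta^2\beta(\mathbf c)^2$. If $\mathbf c^*\in Z$ or $\beta(\mathbf c^*)=0$, then $\mathbf c^*\in\mathcal C_{k+1}$. Otherwise $c^*/h^*$ is an integer point, so $|\beta(\mathbf c^*)|\ge|h^*|$. This point is at most one step from a reachable point, so $|H(\mathbf c^*)|\le C|h^*|$. It follows that $\mathrm{dist}(\mathbf c^*,Z)\le C|\beta(\mathbf c^*)|$. Taking the infimum over $\mathbf c^*$ gives $\psi_{k+1}(\mathbf c)\le C(\psi_k(\mathbf c)+\beta(\mathbf c)^2)$, which again suffices.

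At the halting gate, $H$ vanishes on $\mathcal C_k$, and $\mathcal C_k\subset\mathcal C_{k+1}$. The left-hand side is therefore at least $\zeta^2+\eta^3(1-\omega-C\eta)\psi_k(\mathbf c)$. □

## 5 Construction of the Game

### 5.1 Columns and Registers

P2 has one column for each gate, and two *opening columns* $\circ$ and $\bullet$. Column $j$ has sign $s_j=+1$ if $j$ is an odd gate number, and $s_j=-1$ otherwise. Let $m_s(z)$ be the sum of the coordinates of $z$ that have sign $s$. Whenever a gate $k$ is under discussion, $s$ stands for $s_k$.

Define $w_k,o_k\in\mathbb Q^p$ by the cyclic system
$$o_k=w_k+2e_k=2w_{k+1}+e_{k+1}.\tag{5.1}$$
The solution is unique because $2^p\ne1$. Applying $m_\pm$ and using uniqueness again gives $m_s(w_k)=0$ and $m_{-s}(w_k)=1$.

For either sign, the $p$ vectors $e_j,w_j$ with $j$ of that sign form a basis of $\mathbb R^p$. Indeed, their span contains every $o_k$, and $3e_k=2o_k-o_{k-1}$. We may thus define linear forms $U_k$ by
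$$U_k(e_j)=U_k(w_j)=-(j-k)^2\qquad(1\le j,k\le p,\ \ s_j=s_k).$$
These forms will penalize P2 for playing columns out of order. The number passed to gate $k$ will be
$$\xi_k=2m_s-4m_{-s}+\frac{s\eta}{1-\gamma}\,(U_k-\gamma U_{k+1}).\tag{5.2}$$
Note that $U_k$, $U_{k+1}$ and $\xi_k$ all vanish at $o_k$.

**Lemma 5.1** *There are rational linear maps $c_k:\mathbb R^p\to\mathbb R^g$, with coefficients bounded by $C$, such that for all $k$*
$$c_{k+1}=c_k+v_k\xi_k,\qquad c_k(e_k)=c_k(w_k)=0.$$

**Proof:** On the odd numbers $k<p$, the form $\xi_k$ is a polynomial in $k$ of degree at most two. Its third differences vanish, so (4.1) gives $\sum_{k=1}^pv_k\xi_k=0$. The recursion is therefore consistent around the cycle for any $c_1$.

Choose $c_1(e_k)=-\sum_{i<k}v_i\xi_i(e_k)$, so that $c_k(e_k)=0$. Then
$$c_k(w_k)=c_k(o_k)=c_{k+1}(o_k)=2c_{k+1}(w_{k+1}).$$
Going around the cycle shows that $c_k(w_k)=0$. □

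For $z\in\mathbb R^J$ put
$$\bar z=(z_1,\dots,z_p)+(z_\circ+z_\bullet)w_1.$$
Then $m_s(\bar z)=m_s(z)$. We extend $U_k$, $\xi_k$ and $c_k$ to $\mathbb R^J$ by evaluating them at $\bar z$. Define the register and the deviation at gate $k$ by
$$\mathbf c_k(z)=\big(\eta^3z_\bullet,\ c_k(z)\big),\qquad d_k(z)=\big(\bar z-m_{-s}(z)w_k-m_s(z)e_k,\ \eta^2z_\bullet\big).$$
Neither changes along column $k$. By Lemma 5.1, $\mathbf c_k$ is a linear function of $d_k$, and its first coordinate is at most $\eta\|d_k\|$ in absolute value. Hence
$$\|\mathbf c_k\|\le C\|d_k\|,\qquad|\ell(\mathbf c_k)|\le C\eta\|d_k\|,\qquad|P_k(\mathbf c_k)|\le C\eta^2\|d_k\|^2.\tag{5.3}$$

### 5.2 Rows

Let $\theta=(1-\gamma)/(1+\gamma)$. A pair $(R,T)$ of reward and duration is determined by its two coordinates
$$E_s(R,T)=R-s\theta T,\qquad s=\pm1.$$
The *base pair* at $z$ is $(3m_+(z)-3m_-(z),\,|z|)$. The *excesses* $u_+,u_-$ of a pair at $z$ are the amounts by which its coordinates exceed those of the base pair.

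Set
$$K=2+\max_k|U_k(w_1)|,\qquad A=\frac{\eta^6P_1(1,0)}{24},\qquad\pi=\frac{2A}{3+\theta},\qquad\mu=3-\theta-K\eta,$$
and define a bonus on the opening columns by
$$W(z)=K\eta(z_\circ+z_\bullet)-\mu\pi z_\bullet.$$

*Working rows.* For each column $j$, P1 has two rows with durations $1\pm1/20$ in column $j$ and duration $1$ elsewhere. If a working row has duration $\tau$ in column $l$, its reward there is
$$3s_l+W(e_l)+s_l\theta(\tau-1).$$

Each remaining row is specified by two linear forms $N,D$ and a scale $\sigma$. Its reward and duration in column $j$ are
$$\sigma\big(N(e_j)+\tfrac14D(e_j),\ D(e_j)\big),$$
so that its reward-rate is $N/D+1/4$.

*Gate rows.* There is one for each gate $k$ and option $\ell$. Let $(R_k,T_k)$ be the pair with excesses $u_s=\eta U_k$ and $u_{-s}=\eta U_{k+1}$, which is linear in $z$. Put
$$D=T_k+\frac{s\,L_{k,\ell}(\xi_k,\mathbf c_k)}{8(1-\gamma)},\qquad N=s(D+\xi_k).$$
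The scale is $3/4$ if $s=+1$ and $5/4$ if $s=-1$.

*The opening row.* Its scale is $3$, and its forms $(N_0,D_0)$ take the value $(-4,1)$ on every gate column. On the segment $y^t=(1-t)e_\circ+te_\bullet$, $0\le t\le1$, they are given by
$$E_+(N_0,D_0)=-(3+\theta)(1-t/2),\qquad E_-(N_0,D_0)=-\mu(1-t/2+\pi t).$$

The scales do not affect $\rho^*$. They are chosen so that the last two kinds of rows do not help P1, in the following sense.

**Lemma 5.2** *All durations lie in $[1/3,4]$ and all rewards in $[-12,4]$. Whatever P1 plays, a unit of column $j$ increases the excess $u_{s_j}$ of his cumulative pair by at most $W(e_j)$. Equality holds for working rows.*

**Proof:** The claim for working rows follows from their definition. Up to $O(\gamma+\eta)$, the base pair has $E_{s_j}=2s_j$ in column $j$, and the other rows have the following values.

| Row | Column | $(N,D)$ | Duration | $E_{s_j}$ of the entry |
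|---|---|---|---|---|
| gate, $s=+1$ | positive | $(13/4,\,5/4)$ | $15/16$ | $111/64$ |
| gate, $s=+1$ | negative | $(-7/2,\,1/2)$ | $3/8$ | $-69/32$ |
| gate, $s=-1$ | positive | $(5/2,\,3/2)$ | $15/8$ | $55/32$ |
| gate, $s=-1$ | negative | $(-11/4,\,3/4)$ | $15/16$ | $-145/64$ |
| opening | $\circ$ | $(-3,\,1)$ | $3$ | $-21/4$ |
| opening | $\bullet$ | $(-3/2,\,1/2)$ | $3/2$ | $-21/8$ |
| opening | any gate column | $(-4,\,1)$ | $3$ | at most $-33/4$ |

Every number in the last column is strictly below $2s_j$. The bounds on the entries also follow from the table. □

The next lemma expresses the constraints that these rows impose.

**Lemma 5.3** *Let $(R,T)$ have excesses $u_\pm$ at $z\ne0$.*

*(i) For the gate row $(k,\ell)$, put*
$$a=u_s-\eta U_k,\qquad b=u_{-s}-\eta U_{k+1},\qquad\nu=\frac{(1+\gamma)\xi_k}{2D}.$$
*Then*
$$(1-\gamma)\Big(R-\frac NDT\Big)=(1+\nu)a-(\gamma+\nu)b+\frac{\xi_k\,L_{k,\ell}(\xi_k,\mathbf c_k)}{8D}.\tag{5.4}$$

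*(ii) If $z=y^t$, then*
$$2\theta(RD_0-N_0T)=\mu\big[At^2-(1-t/2+\pi t)u_+\big]+(3+\theta)(1-t/2)(u_--W).\tag{5.5}$$

**Proof:** (i) We have $(1-\gamma)(R-sT)=E_s-\gamma E_{-s}$ and $2s\theta T=E_{-s}-E_s$. Together with (5.2), these give
$$R-sT=s\xi_k+\frac{a-\gamma b}{1-\gamma},\qquad T=T_k+\frac{s(b-a)}{2\theta}.$$
Since $N/D=s+s\xi_k/D$,
$$R-\frac NDT=\frac{a-\gamma b}{1-\gamma}+\frac{s\xi_k(D-T)}D.$$
Substituting for $D-T$ yields (5.4).

(ii) The left-hand side equals $E_+(R,T)E_-(N_0,D_0)-E_-(R,T)E_+(N_0,D_0)$. Substitute $E_+(R,T)=u_+-(3+\theta)$ and $E_-(R,T)=u_--W-\mu(1+\pi t)$, and use $(3+\theta)\pi=2A$. □

## 6 The Minimax Regret of the Game

### 6.1 Lower Bounds

**Proposition 6.1** *The game has a test at every level $\epsilon<1/4$. If the instance halts, it has a test at level $1/4$.*

**Proof:** *The periods.* Period $0$ is $y^t$. For $n\ge1$, period $n$ consists of column $n$ (modulo $p$), continued until $\xi_n$ reaches a prescribed target of absolute value at most $\eta$. Let $z^n$ be the cumulative vector at its end.

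These periods have positive lengths. Indeed, suppose that $m_s\le m_{-s}$ at the start of a period of sign $s$, as is true for $n=1$. Then $\xi_n\le-|z^{n-1}|/2\le-1/2$ at the start, and $\xi_n$ increases at rate $2+O(\eta)$. At the end $m_s=(2+O(\eta))m_{-s}$, which continues the induction. This also gives $|z^n|\le C3^n$.

Suppose that P1's mixed actions satisfy (2.1) at a level $\epsilon\le1/4$. Then (5.4) is nonnegative at the end of every period, for every gate row. Let $a_n,b_n$ be the quantities of Lemma 5.3 for gate $n$ at $z^n$. Lemma 5.2 and $U_{n+1}(e_{n+1})=0$ give
$$a_{n+1}\le b_n.\tag{6.1}$$
Similarly, $u_-\le W$ after period $0$, and $a_1$ is at most the value of $u_+$ at that time. By (5.5),
$$a_1\le\frac{At^2}{1-t/2+\pi t}.\tag{6.2}$$

*Amplifying a deficit.* Suppose that $a_{n_0+1}\le-\delta$, where $n_0$ and $\delta>0$ do not depend on P1's actions. Use the target $0$ in all periods $n>n_0$. Then (5.4) and (6.1) give $a_{n+1}\le a_n/\gamma$. Since $|a_n|\le C3^n$ and $\gamma<1/3$, we reach a contradiction after a number of periods that does not depend on P1's actions. These periods form a test.

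If $\epsilon<1/4$, take $t=0$. The left-hand side of (5.5) is then at least $2\theta(1/4-\epsilon)D_0/3>0$. This gives a deficit with $n_0=0$, and proves the first claim.

*Creating a deficit at level $1/4$.* Suppose that the instance halts. Take an infinite faithful run that walks to a point with $H\ne0$ and then stays there. Let $\hat{\mathbf c}_n$, $\hat\xi_n$ and $\hat Q_n$ be its register, chosen number and cost at the $n$-th gate, and put $\hat P_n=P_n(\hat{\mathbf c}_n)$. The sequence $\hat P_n$ is bounded, all $\hat Q_n$ are nonpositive, and some are negative. Thus the sequence defined by
$$\Sigma_1=0,\qquad\Sigma_{n+1}=(\Sigma_n+\hat Q_n)/\omega$$
tends to $-\infty$. Fix $n_0$ with $\hat P_{n_0+1}+\Sigma_{n_0+1}<0$.

Let $t>0$ be small, put $h=\eta^3t$, and use the targets $h\hat\xi_n$ for $n\le n_0$. By Lemma 5.1, $\mathbf c_n(z^n)=h\hat{\mathbf c}_n$ for these $n$. For the rest of this proof, $O(\cdot)$ may depend on $n_0$ and on the parameters, but not on $t$ or on P1's actions.

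The vector $z^n$ is affine in $t$, and at $t=0$ we have $\bar z^n=2^{n-1}o_n$. Hence, in the gate row of the option used by the run, $D=3\cdot2^{n-1}+O(t)$ and $\nu=O(t)$. By (4.2), the last term of (5.4) is
$$\frac{h^2}{24\cdot2^{n-1}}\big(\hat Q_n-\hat P_n+\omega\hat P_{n+1}\big)+O(t^3).$$
For small $t$, both $1+\nu$ and $\gamma+\nu$ are positive. Starting from (6.2), and using (5.4), (6.1) and $\gamma=2\omega$, we obtain by induction
$$a_n\le\frac{h^2}{24\cdot2^{n-1}}\big(\hat P_n+\Sigma_n\big)+O(t^3),\qquad n\le n_0+1.$$
For sufficiently small $t>0$, this is the required deficit. □

### 6.2 A Strategy with Regret 1/4

Assume now that the instance does not halt. We shall prescribe P1's excesses as functions of P2's action counts. We then check that P1 can maintain them, and that they keep the regret at most $1/4$.

Regard $\mathbf c_k$ as a function of $d=d_k$, and put
$$\Psi_k(d)=\tfrac1{24}(P_k+\eta^3\psi_k)(\mathbf c_k),\qquad F_k(d)=\min\big\{\eta\|d\|^3+\Psi_k(d),\ \eta\kappa^3\big\}.$$
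The cubic term will absorb the errors of a second-order expansion. By (5.3), $|\Psi_k(d)|\le C\eta^2\|d\|^2$, and $\Psi_k$ is $C\eta^2$-Lipschitz on the unit ball. It follows that $|F_k|\le\eta\kappa^3$, that $F_k(d)=\eta\kappa^3$ for $\|d\|\ge2\kappa$, and that $F_k$ is $13\eta\kappa^2$-Lipschitz.

For $z\in\mathbb R_+^J$ define
$$S_k(z)=\eta U_k(z)+m_{-s}(z)\,F_k\!\left(\frac{d_k(z)}{m_{-s}(z)}\right),$$
where the second term is $0$ if $m_{-s}(z)=0$. Finally, let
$$\Phi_+=\max_{k\text{ odd}}S_k,\qquad\Phi_-=\max\Big\{W-2K\eta\,m_+,\ \max_{k\text{ even}}S_k\Big\}.$$
These functions are positively homogeneous of degree one. By the three properties of $F_k$, they are $C\eta$-Lipschitz. Let $(R^\Phi(z),T^\Phi(z))$ be the pair with excesses $\Phi_\pm(z)$ at $z$.

**Lemma 6.2** *If $s_j=s$, then $\Phi_s(z+e_j)\le\Phi_s(z)+W(e_j)$.*

**Proof:** Consider $S_k$ with $s_k=s$. Adding $e_j$ does not change $m_{-s}$, so the second term of $S_k$ changes by at most $C\eta\kappa^2\le\eta$. If $j=k$, neither term changes. If $j$ is another gate column, $\eta U_k$ falls by at least $4\eta$. If $j$ is an opening column, $S_k$ rises by at most $(K-1)\eta\le W(e_j)$. Lastly, $W-2K\eta m_+$ rises by exactly $W(e_j)$ along a negative column. □

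**Lemma 6.3** *For every $z\in\mathbb R_+^J\setminus\{0\}$, we have $R^\Phi(z)/T^\Phi(z)\ge\rho^*(z)-1/4$.*

**Proof:** We compare with each kind of row.

*Working rows.* The rate of the base pair lies in $[-3,3]$. The rate of a working row differs from it by at most $4/19+O(\eta)$, and $R^\Phi/T^\Phi$ differs from it by $O(\eta)$. Since $4/19<1/4$, this suffices.

*The opening row.* We must show that $R^\Phi/T^\Phi\ge N_0/D_0$. First let $z=y^t$. Then $\Phi_-\ge W$. Also $d_1=(0,\eta^2t)$ and $\psi_1(\mathbf c_1)=0$, while $S_k<0$ for odd $k\ne1$. Therefore
$$\Phi_+\le At^2+\eta^7t^3\le At^2(1+24\eta t)\le\frac{At^2}{1-t/2+\pi t},$$
and (5.5) gives the claim.

In general write $z=z'+z''$, with $z'$ supported on the opening columns and $z''$ on the gate columns. If $z'=0$, then $N_0/D_0=-4$ and the claim is clear. Otherwise let $f=N_0(z')/D_0(z')=-3+O(\eta)$. The function $R^\Phi-fT^\Phi$ is nonnegative at $z'$, and adding $z''$ lowers it by at most $C\eta|z''|$. Hence
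$$\frac{R^\Phi(z)}{T^\Phi(z)}\ \ge\ f-C\eta\frac{|z''|}{|z|}\ \ge\ f-\frac{(4+f)|z''|}{D_0(z)}\ =\ \frac{N_0(z)}{D_0(z)}.$$

*Gate rows.* Fix $(k,\ell)$, and abbreviate $\xi=\xi_k$ and $L=L_{k,\ell}(\xi_k,\mathbf c_k)$. Let $\mathcal F$ be the right-hand side of (5.4) for the excesses $\Phi_\pm$. We must show that $\mathcal F\ge0$.

Normalize $|z|=1$. Then $|a|,|b|\le C\eta$, $L=\xi+O(\eta)$ and $1/3\le D\le2$. Consequently
$$\mathcal F\ge a-C\gamma\eta-C\eta|\xi|+\xi^2/16.\tag{6.3}$$
This is positive if $|\xi|\ge\eta^{1/3}$. Assume then that $|\xi|<\eta^{1/3}$, which implies $m_{-s}\ge1/4$. If $F_k(d_k/m_{-s})=\eta\kappa^3$, then $a\ge\eta\kappa^3/4$, and (6.3) is again positive.

In the remaining case, rescale so that $m_{-s}=1$. Write
$$B=m_s,\qquad d=d_k(z),\qquad d'=d_{k+1}(z),\qquad\zeta=\xi-\ell(\mathbf c_k).$$
Then $\|d\|\le2\kappa$, $|\zeta|\le C\eta^{1/3}$, and
$$a\ge\eta\|d\|^3+\Psi_k(d).\tag{6.4}$$

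By the definition of $d$, we have $\|\bar z-o_k\|\le\|d\|+|B-2|$. So (5.2) gives
$$\xi=2(B-2)+O(\eta)(\|d\|+|B-2|).$$
Using also (4.3) and (5.3), we obtain
$$|\xi|,\ |L|,\ |\nu|,\ |B-2|,\ |D-3|\ \le\ C(|\zeta|+\eta\|d\|).\tag{6.5}$$
In particular $|\nu|<\gamma$. By (5.1), $d'=d+(B-2)(e_k-w_{k+1},0)$, so that $\|d'\|\le C(\|d\|+|\zeta|)$.

We next identify $\Phi_{-s}(z)$. We have $\|\bar z-o_k\|\le C\kappa$ and $U_{k+1}(o_k)=0$. Every other gate $l$ of sign $-s$ has $U_l(o_k)\le-12$. Moreover, if $s=+1$, then $W-2K\eta m_+\le-K\eta$. Thus $\Phi_{-s}(z)=S_{k+1}(z)$, and
$$b\le\eta\|d'\|^3/B^2+\Psi_{k+1}(d')/B.\tag{6.6}$$

Since $1+\nu$ and $\gamma+\nu$ are positive, we may substitute (6.4) and (6.6) into $\mathcal F$. In the terms containing $\Psi_k$, $\Psi_{k+1}$ and $\xi L$, we replace $\nu,B,D$ by $0,2,3$, and bound the errors by (6.5). This gives
$$\begin{aligned}\mathcal F\ \ge\ {}&\Psi_k(d)-\omega\Psi_{k+1}(d')+\frac{\xi L}{24}+\frac\eta2\|d\|^3\\&-C(\gamma\eta+\eta^2)(\|d\|+|\zeta|)^3-C(|\zeta|+\eta\|d\|)^3.\end{aligned}$$
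Recall that $\mathbf c_{k+1}=\mathbf c_k+\xi v_k$. By (4.2) and Lemma 4.2, the first three terms sum to at least $\zeta^2/48$. Hence
$$\mathcal F\ \ge\ \zeta^2\Big(\frac1{48}-C|\zeta|\Big)+\eta\|d\|^3\Big(\frac12-C\gamma-C\eta\Big)\ \ge\ 0.\qquad\square$$

**Proposition 6.4** *If the instance does not halt, P1 has a $1/4$-regret strategy.*

**Proof:** Let $z$ be the current vector of P2's action counts. Write
$$T^\Phi(z+e_j)-T^\Phi(z)=1+\delta_j,\qquad j\in J.$$
By the Lipschitz bound, $\sum_j|\delta_j|\le1/20$. For each $j$, P1 gives probability $20|\delta_j|$ to the working row that changes the duration of column $j$ in the direction of $\delta_j$. He divides the remaining probability equally between the two working rows of column 1.

The resulting mixed action $x$ satisfies $\tau(x,j)=1+\delta_j$ for every $j$. By Lemmas 5.2 and 6.2, the coordinate $E_{s_j}$ of $(r(x,j),\tau(x,j))$ is at least that of the increment of $(R^\Phi,T^\Phi)$. As the durations agree,
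$$r(x,j)\ge R^\Phi(z+e_j)-R^\Phi(z).$$

Sum over the first $n$ stages and apply the strong law for martingale differences. Almost surely, P1's total duration is $T^\Phi(n\hat y_n)+o(n)$ and his total reward is at least $R^\Phi(n\hat y_n)-o(n)$. Lemma 6.3 completes the proof. □

**Proof of Theorem 3.2:** Apply the construction to the instances of Lemma 4.1. It is effective and produces rational entries, whose bounds are given by Lemma 5.2. The numbers of rows and columns depend only on $|V|$ and on the number of pairs.

If the instance does not halt, Propositions 6.1 and 6.4, together with Lemma 2.1, give alternative (i). If it halts, Proposition 6.1 gives alternative (ii). □

## 7 Concluding Remarks

The undecidability does not rely on hidden information or on an adaptive opponent. The tests of Proposition 6.1 can be announced to P1 in advance, and the strategy of Proposition 6.4 depends only on P2's action counts.

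Theorem 3.2 concerns an exact threshold. In a halting instance the regret may exceed $1/4$ by a very small amount, and we make no claim that the minimax regret is hard to approximate. The fixed matrix size comes from a universal counter machine and is large.

Two questions remain. The first is the smallest matrix size for which undecidability holds. The second is whether the existence of a $0$-regret strategy is decidable when different actions may share a reward-rate function, a case that Proposition 3.1 excludes.
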